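# Sharp Separation Thresholds for Cluster Preservation in $k$-Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

$k$-mixup pairs two random batches of $k$ training points by quadratic optimal transport. For clusters in balls of a common radius, its cluster-preservation guarantee assumes centers at least four radii apart. We determine how far this can be relaxed when the dimension is unrestricted. Fix $m\ge2$, and consider data in $m$ unit balls whose centers are at least $D>2$ apart. If $D>\sqrt6$, the expected fraction of cross-cluster matches is $O(\sqrt{\log k/k})$, with a constant depending only on $m$ and $D$. If $D\le\sqrt6$, its worst case is at least $1/30$ for all large $k$. If $D<3/\sqrt2$, its worst case tends to $1$, on examples where ordinary mixup has fraction $1/2$.

We then allow the best batch size $k\le K$ to be chosen for each distribution. The worst-case fraction is $K^{-1/2+o(1)}$ for $D>\sqrt6$, $(\log K)^{-1+o(1)}$ for $3/\sqrt2<D\le\sqrt6$, and $(\log K)^{-o(1)}$ for $2<D<3/\sqrt2$. It is $O(1/\log\log K)$ for every $D>2$, and this order is attained when $D^2<116/27$.

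## 1 Introduction

Mixup (Zhang et al., 2018) trains a model on convex combinations of randomly paired examples. In $k$-mixup (Greenewald et al., 2023), the pairs come from an optimal matching between two batches of size $k$, so that they should respect the clusters in the data. Theorem 3.4 of that paper supports this: for well-separated clusters, only an $O(k^{-1/2})$ fraction of the matches join different clusters, whatever the dimension.

The separation required there is large, with a full cluster diameter of empty space between any two covering balls. One might hope that any positive gap would do, or that the authors' recommended search over powers of two would find a good $k$. We show that the first hope fails at an exact threshold, and that the search can then help only very slowly. Table 1 summarizes the results.

| Center distance $D$ | Prescribed $k$ | Best $k\le K$ |
|---|---|---|
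| $D>\sqrt6\approx2.449$ | $k^{-1/2+o(1)}$ | $K^{-1/2+o(1)}$ |
| $3/\sqrt2<D\le\sqrt6$ | at least $1/30$ for large $k$ | $(\log K)^{-1+o(1)}$ |
| $2<D<3/\sqrt2\approx2.121$ | tends to $1$ | $(\log K)^{-o(1)}$ |

*Table 1: Worst-case fraction of cross-cluster matches, for a fixed number of unit balls in unrestricted dimension. The original hypothesis is $D\ge4$.*

The paper has two groups of results.

- Guarantees:
  - Above $\sqrt6$, the original rate in $k$ survives up to a factor $\sqrt{\log k}$ (Section 3.1).
  - For every positive gap, tuning $k\le K$ gives a dimension-free rate (Section 3.2).
- Obstructions:
  - Two copies of a simplex show that $\sqrt6$ cannot be lowered (Section 4.1).
  - Examples built from algebraic curves show that $k$-mixup can mix two separated classes almost always, and that tuning can improve matters as slowly as $1/\log\log K$ (Section 4.2).

**Related works.** The closest result is Theorem 3.4 of Greenewald et al. (2023). Weed & Bach (2019) and Solomon et al. (2022) bound the transport *cost* for clusterable distributions. Benedetto & Caglioti (2020) note that a disconnected support forces a total cost of order at least $\sqrt k$. The expected minibatch plan is studied by Fatras et al. (2020). Boïté et al. (2026) prove its consistency and obtain rates for semidiscrete problems, where Jeon (2026) gives sharp asymptotics. These rates concern a fixed pair of distributions. We know of no earlier sharp separation threshold that is uniform over distributions and dimensions, and no earlier lower bound for a tuned batch size beyond the one forced by cluster imbalance.

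Our examples borrow from coding theory. Dumer et al. (2003) found codes with many codewords near one point, and Karthik & Manurangsi (2019) used a code and a coset to make bichromatic pairs closer than monochromatic ones. The comparison of rank-one with rank-two matrices appears in Austrin & Khot (2014) and Micciancio (2014). Controlling binary quadratic forms through Frobenius-twisted products follows Randriambololona (2013). The upper bounds use the rounding step of Altschuler et al. (2017) and the sample-compression idea of Littlestone & Warmuth (1986).

## 2 Measuring Cluster Preservation

**$k$-mixup.** Draw $X_1,\dots,X_k,Y_1,\dots,Y_k$ independently from a distribution $\mu$. Let $\sigma$ be a permutation minimizing $\sum_i|X_i-Y_{\sigma(i)}|^2$. All our results hold for every measurable tie-breaking rule. Ordinary mixup is the case $k=1$.

**Clustered distributions.** Fix $m\ge2$ and $D>2$. Let $\mathcal C(m,D)$ consist of the distributions, in any finite dimension, supported in $m$ designated closed unit balls whose centers are pairwise at least $D$ apart. We call these balls *clusters*, and allow some to have zero mass. Any common radius reduces to this case by scaling.

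**Worst-case fractions.** Let $N_k$ count the matches joining different clusters, and put $f_k(\mu)=\mathbb EN_k/k$. Define
$$
\Phi(k)=\sup_{\mu\in\mathcal C(m,D)}f_k(\mu),\qquad
\Psi(K)=\sup_{\mu\in\mathcal C(m,D)}\ \min_{1\le k\le K}f_k(\mu).
$$
In $\Psi$, the batch size is chosen with full knowledge of $\mu$. Constants $c,C>0$ depend only on $m$ and $D$ unless indicated.

For two clusters of equal mass, $N_k$ is at least the absolute difference of two independent $\mathrm{Bin}(k,1/2)$ variables. Khintchine's inequality with constant $1/\sqrt2$ (Szarek, 1976) therefore gives
$$
f_k(\mu)\ge\frac1{2\sqrt k}.\tag{1}
$$

## 3 Thresholds for Cluster Preservation

### 3.1 Prescribed batch size

**Theorem 3.1.** *Fix $m\ge2$ and $D>2$.*

*(a) If $D>\sqrt6$, then $\frac1{2\sqrt k}\le\Phi(k)\le C\sqrt{\log k/k}$ for all $k\ge2$.*

*(b) If $D\le\sqrt6$, then $\Phi(k)\ge1/30$ for all large $k$.*

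*(c) If $D<3/\sqrt2$, then $\Phi(k)\to1$.*

*The lower bounds use two clusters of equal mass.*

The upper bound is proved in Appendix B and the lower bounds in Appendix G. The upper bound exploits the symmetry between the batches. Many cross-cluster matches would produce a perturbation of the cost that tells $(X,Y)$ from $(Y,X)$. Above $\sqrt6$, boundedly many sample points describe this perturbation, and concentration rules it out.

We do not use the exact count in Lemma 3.3 of Greenewald et al., which can fail for $m\ge3$. For example, the batches $\{0,4\}$ and $\{4,8\}$ on the line have two cross-cluster matches, whereas that count gives one.

### 3.2 Tuned batch size

The examples in Theorem 3.1 depend on $k$. A lower bound on $\Psi(K)$ needs one distribution that is bad for all $k\le K$.

**Theorem 3.2.** *Fix $m\ge2$ and $D>2$, and let $K\ge16$.*

*(a) If $D>\sqrt6$, then $\frac1{2\sqrt K}\le\Psi(K)\le C\sqrt{\log K/K}$.*

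*(b) If $3/\sqrt2<D\le\sqrt6$, then*
$$
\frac c{\log K}\le\Psi(K)\le\frac{C\log\log K}{\log K}.
$$

*(c) If $D<3/\sqrt2$, then for every $\xi>0$ there is $c_\xi>0$, independent of $K$, with $\Psi(K)\ge c_\xi(\log K)^{-\xi}$.*

*(d) For every $D>2$, $\Psi(K)\le C/\log\log K$. If $D^2<116/27$, then also $\Psi(K)\ge c/\log\log K$.*

*The upper bounds remain true when $k$ is restricted to powers of two.*

Part (a) follows from Theorem 3.1(a) and (1). The other bounds are proved in Appendices C and G.

The idea behind the upper bounds is that two points with the same likely partners must be close to each other. Cross-cluster matches at batch size $k$ can therefore be replaced by cheaper within-cluster matches at a larger batch size. The expected cost is bounded, so it cannot fall many times. Above $3/\sqrt2$ a large multiple of $k$ suffices for this replacement, while in general we use a power of $k$.

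### 3.3 Dimension

Logarithmic dimension is enough for these effects, and it is necessary for a constant fraction.

**Proposition 3.3.** *If $2<D<\sqrt6$, the examples for Theorem 3.1(b) can be taken in dimension $O(\log k)$, and those for Theorem 3.2(b)–(d) in dimension $O(\log K)$. For every $D>2$, $f_k(\mu)\to0$ uniformly over members of $\mathcal C(m,D)$ of dimension $o(\log k)$.*

The proof is in Appendix H.

## 4 Distributions with Many Cross-Cluster Matches

Put
$$
\tau=\frac{D^2-4}2,\qquad x_\pm(u)=\Big(\pm\frac{D^2-4}{2D},\ \frac{\sqrt{D^2-4}}D\,u\Big)\quad\text{for unit vectors }u.
$$
The point $x_\pm(u)$ is at distance $1$ from $(\pm D/2,0)$. For two such points $x,x'$, built from $u,u'$, let $\chi(x,x')$ be $1$ if their signs differ and $0$ otherwise. Then
$$
|x-x'|^2=\frac{2(D^2-4)}{D^2}\big(1-S(x,x')\big),\qquad S(x,x')=\langle u,u'\rangle-\tau\chi(x,x').\tag{2}
$$
Thus $k$-mixup maximizes the total *similarity* $S$, and $\tau$ is a toll for changing clusters. The values $D^2=6,\ 9/2,\ 116/27$ correspond to $\tau=1,\ 1/4,\ 4/27$.

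### 4.1 Two copies of a simplex

Let $u_1,\dots,u_n$, $n\ge2$, be unit vectors with pairwise inner products $-1/(n-1)$.

**Lemma 4.1.** *Let $\tau\le1$, and let $\mu$ give mass $p_i/2$ to each of $x_+(u_i)$ and $x_-(u_i)$. Then*
$$
\mathbb EN_k\ge Q-\sqrt{Q/2},\qquad Q=\sum_i(kp_i/2)^2(1-p_i)^{2k-2}.
$$

The proof (Appendix D) counts the pairs $\{x_+(u_i),x_-(u_i)\}$ that receive exactly one point from each batch, on opposite sides.

### 4.2 Examples from codes

To make nearly every match cross, each point needs many attractive partners in the other cluster and none in its own.

**Definition 4.2.** An *$(n,q)$-gadget* with levels $\rho_2<\rho_1\le\rho_*\le1$ consists of two families of $n$ unit vectors and a $q$-regular bipartite graph between them. All inner products are nonnegative, and they are

- at most $\rho_2$ between distinct members of one family,
- at most $\rho_*$ between the two families,
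- at least $\rho_1$ along the edges of the graph.

Its *atoms* are the points $x_+(u)$ for the first family and $x_-(u)$ for the second.

**Lemma 4.3.** *Suppose $\tau\le\rho_2$ and $\gamma:=\rho_1-\rho_2-\tau>0$. Let $\mu$ be a mixture of the uniform distributions on the atoms of gadgets whose vectors span mutually orthogonal subspaces. Suppose one of them is an $(n,q)$-gadget with these levels and mass $p$, and put $\kappa=pk$. Then*
$$
(\rho_*-\rho_2-\tau)\,\mathbb EN_k\ \ge\ \kappa\Big(\gamma-\sqrt{\frac{2n}{q\kappa}}-\frac\kappa{2n}\Big).
$$

A gadget thus forces cross-cluster matches throughout the range $n/q\ll\kappa\ll n$. The larger its degree, the fewer gadgets are needed to cover all batch sizes.

**Lemma 4.4.** *In each case below there are fixed levels with $\tau\le\rho_2<\rho_1-\tau$ such that, for every large real $x$, an $(n,q)$-gadget exists with $2^x\le n\le2^{x+1}$ and $q\ge2^{\omega(x)}$.*

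*(a) $\tau<1/4$ and $\omega(x)=x^{1-\xi}$, for any fixed $\xi\in(0,1)$. Here $\rho_1=\rho_*=1/2$.*

*(b) $\tau<4/27$ and $\omega(x)=cx$, for some $c>0$.*

These lemmas are proved in Appendices E and F.

## 5 Conclusions and Future Work

For a fixed number of clusters in equal balls, $k$-mixup preserves clusters uniformly over distributions and dimensions exactly when the guaranteed center distance exceeds $\sqrt6$ radii. At smaller separations with a positive gap, a search over $k$ still succeeds, but slowly, and its rate changes again at $3/\sqrt2$. These statements concern the matching. We make no claim about test error or about the best dependence on $m$.

Some gaps remain. We have not decided whether the factor $\sqrt{\log k}$ in Theorem 3.1(a), or the factor $\log\log K$ in Theorem 3.2(b), is needed. For $116/27\le D^2<9/2$, we determine the exponent of $\log K$ but not the exact order. At $D=3/\sqrt2$, our proofs give only $c/\log K\le\Psi(K)\le C/\log\log K$.

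## A Truncation and Rounding

For a cost $h$, write $F(h)=\min_\pi\sum_ih(X_i,Y_{\pi(i)})$, the minimum being over permutations. This is concave in $h$.

We first reduce to a bounded cost. Join two clusters if their centers are within $2\sqrt m+2$, and call the connected components *groups*. Squared distances exceed $4m$ between groups and are at most $M:=16m^3$ within a group. Put $\bar c(x,y)=\min(|x-y|^2,M)$.

Let $E$ be the set of ordered pairs of points in different clusters of the same group, and let $N'$ count the matches of $\sigma$ in $E$. If cluster $i$ contains $r_i$ points of $X$ and $s_i$ points of $Y$, put $I=\frac12\sum_i|r_i-s_i|$. By Cauchy–Schwarz, $\mathbb EI\le\sqrt{mk}$.

**Lemma A.1.** *We have $N_k\le N'+mI$ and $\sum_i\bar c(X_i,Y_{\sigma(i)})\le F(\bar c)+4MmI$.*

*Proof.* View the cross-cluster matches as arcs between clusters, directed from $X$ to $Y$. They decompose into simple cycles and $I$ simple paths. The endpoints of a cycle can be rematched inside their clusters at total cost at most $4m$. By optimality, no cycle contains an arc between groups. So at most $mI$ matches join different groups, which is the first claim. The same argument applies to a $\bar c$-optimal matching $\bar\sigma$.

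Let $V$ be the set of endpoints of the within-group matches of $\sigma$. At least $k-3mI$ matches of $\bar\sigma$ lie within a group and have both ends in $V$. In each group, $V$ has equally many points from the two batches. These matches therefore extend to a within-group perfect matching of $V$ with quadratic cost at most $F(\bar c)+3MmI$. The restriction of $\sigma$ to $V$ is optimal, and its other matches have total $\bar c$-cost at most $MmI$. ∎

**Lemma A.2.** *Let $\zeta$ be a symmetric measure on pairs whose marginals are at most $\mu$. Suppose it has a density $g(x,y)\le L(x)$ with respect to $\mu\otimes\mu$, and put $P_{ij}=g(X_i,Y_j)/k$. There is a random matrix $0\le P'\le P$, with row and column sums at most $1$, such that*
$$
\mathbb E\sum_{i,j}(P_{ij}-P'_{ij})\le\sqrt k\int\sqrt L\,d\mu.
$$

*Proof.* Given $X_i$, the row sum $R_i$ has mean at most $1$ and variance at most $L(X_i)/k$. Hence $\mathbb E(R_i-1)_+\le\frac12k^{-1/2}\int\sqrt L\,d\mu$. By symmetry the same holds for columns. Scale down the rows whose sums exceed $1$, and then the columns. The mass removed is at most the sum of these $2k$ excesses. ∎

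Write $W_k=\mathbb EF(\bar c)/k\in[0,M]$. If both marginals of $\zeta$ equal $\mu$, then $P$ has expected total mass $k$. Complete $P'$ to a doubly stochastic matrix. Birkhoff's theorem and Jensen's inequality give
$$
W_k\le\int\bar c\,d\zeta+M\Big(\frac1k\int L\,d\mu\Big)^{1/2}.\tag{3}
$$

## B Proof of the Upper Bound in Theorem 3.1

Put $\eta=D^2/3-2>0$ and $\varepsilon=\eta/12$. For $e=(a,b)$ and $e'=(a',b')$ in $E$, define $e^\top=(b,a)$ and
$$
\Gamma(e,e')=|a-b|^2+|a'-b'|^2-|a-a'|^2-|b-b'|^2.
$$
Write $e\sim e'$ if $a,a'$ share a cluster, $b,b'$ share a cluster, and $\Gamma(e,e')>\eta$.

**Step 1: pairwise unrelated families are small.** Take two clusters with centers $o_A,o_B$, and write $a=o_A+\alpha$, $b=o_B+\beta$, $v=o_B-o_A$. From $|b-a|^2\ge\frac23\langle v,b-a\rangle-\frac19|v|^2$ we get
$$
|a-b|^2-|\alpha-v/3|^2-|\beta+v/3|^2\ \ge\ |v|^2/3-|\alpha|^2-|\beta|^2\ \ge\ \eta.\tag{4}
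$$
In particular $\Gamma(e,e)\ge2\eta$, so $e\sim e$.

Take $t$ pairs $e_i=(a_i,b_i)$ from the first cluster to the second, with means $\bar a,\bar b$. Put $V=\sum_i(|a_i-\bar a|^2+|b_i-\bar b|^2)$. The mean minimizes the sum of squared distances, so $V\le2t$, and (4) gives $\sum_i|a_i-b_i|^2\ge t\eta+V$. Therefore
$$
\sum_{i\ne j}\Gamma(e_i,e_j)=2(t-1)\sum_i|a_i-b_i|^2-2tV\ \ge\ 2t(t-1)\eta-4t.
$$
If no two of the pairs are related, the left side is at most $t(t-1)\eta$, so $t\le1+4/\eta$. Every pairwise unrelated family in $E$ thus has at most $n:=\lceil m^2(1+4/\eta)\rceil$ members.

**Step 2: nearly tight pairs have a short description.** Let $h=\bar c-2\varepsilon\mathbf 1_E$. By duality there are $\varphi_i,\psi_j$ with
$$
\sum_i\varphi_i+\sum_j\psi_j=F(h),\qquad r_{ij}:=h(X_i,Y_j)-\varphi_i-\psi_j\ge0.
$$
Let $T$ be the set of pairs $(X_i,Y_j)\in E$ with $r_{ij}\le4\varepsilon$. If $e=(X_i,Y_j)$ and $e'=(X_{i'},Y_{j'})$ in $T$ join the same two clusters in opposite directions, then
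$$
\Gamma(e,e'^\top)=r_{ij}+r_{i'j'}-r_{ij'}-r_{i'j}+4\varepsilon\le12\varepsilon=\eta.
$$
Hence $e\not\sim e'^\top$ for all $e,e'\in T$.

Choose a maximal pairwise unrelated family in $T$. Let $U\subset E$ consist of all pairs related to one of its members, and put
$$
\theta(e)=\mathbf 1_U(e)-\mathbf 1_U(e^\top).
$$
This function is antisymmetric, bounded by $1$ in absolute value, and zero outside $E$. It is determined by at most $n$ sample pairs. Maximality gives $T\subset U$, and the preceding paragraph gives $e^\top\notin U$ for $e\in T$. So $\theta=1$ on $T$.

**Step 3: $\theta$ detects the cross-cluster matches.** On every sample pair, $r_{ij}/2+\varepsilon\theta\ge\varepsilon\mathbf 1_E$. Indeed, $\theta=1$ on $T$, and $r_{ij}/2\ge2\varepsilon$ on $E\setminus T$. Equivalently,
$$
(h+\varepsilon\theta)(X_i,Y_j)\ge\tfrac12\big(\varphi_i+\psi_j+\bar c(X_i,Y_j)\big).
$$
Summing along any permutation gives $F(h+\varepsilon\theta)\ge\frac12(F(h)+F(\bar c))$. Concavity gives $F(h+\varepsilon\theta)+F(h-\varepsilon\theta)\le2F(h)$. Consequently
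$$
G(\theta):=F(h+\varepsilon\theta)-F(h-\varepsilon\theta)\ \ge\ F(\bar c)-F(h)\ \ge\ 2\varepsilon N'-4MmI.\tag{5}
$$
The last inequality follows by evaluating $h$ on $\sigma$ and using Lemma A.1.

**Step 4: concentration.** First let $\theta$ be a nonrandom function of the above form. Swapping the batches changes the sign of $G(\theta)$, so $\mathbb EG(\theta)=0$. Both costs $h\pm\varepsilon\theta$ take values in $[0,M]$, so changing one sample point changes $G(\theta)$ by at most $2M$. The bounded differences inequality (McDiarmid, 1989) gives
$$
\mathbb Ee^{\lambda G(\theta)}\le e^{\lambda^2M^2k}\qquad(\lambda\in\mathbb R).\tag{6}
$$

There are at most $(k^2+1)^n$ lists $\mathcal I$ of at most $n$ index pairs. Each defines a function $\theta_{\mathcal I}$ as in Step 2, using the listed sample pairs that lie in $E$. Let $G'_{\mathcal I}$ be the value of $G(\theta_{\mathcal I})$ when the listed points are replaced in the batches by fresh samples, while $\theta_{\mathcal I}$ is kept. Then $|G'_{\mathcal I}-G(\theta_{\mathcal I})|\le4Mn$. Conditioning on the original listed points shows that $G'_{\mathcal I}$ satisfies (6). Bounding the exponential of a maximum by the sum of exponentials and optimizing $\lambda$, we obtain
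$$
\mathbb E\max_{\mathcal I}G(\theta_{\mathcal I})\le4Mn+2M\sqrt{kn\log(k^2+1)}.
$$
With (5) and Lemma A.1, this gives $\mathbb EN_k\le C\sqrt{k\log k}$. ∎

## C Proof of the Upper Bounds in Theorem 3.2

Let $\pi$ be the law of a uniformly chosen match of $\sigma$, with its two ends in random order. It is a symmetric coupling of $\mu$ with itself. The $k$ matches are among the $k^2$ sample pairs, so $\pi\le k\,\mu\otimes\mu$. By Lemma A.1,
$$
\pi(E)\ge f_k-Ck^{-1/2},\qquad\int\bar c\,d\pi\le W_k+Ck^{-1/2}.\tag{7}
$$
We will improve $\pi$ and then apply (3) at another batch size $k'$.

**Resampling.** Let $\nu$ be a finite measure on pairs $(x,z)$, with density $p(x,z)\le\Lambda$ with respect to $\mu\otimes\lambda$, where $\lambda$ is a probability measure. Given $z$, draw a conditionally independent copy $x'$ of $x$. The resulting measure $\nu^{(2)}$ on $(x,x')$ is symmetric and has the same $x$-marginal as $\nu$. With $p(z)=\int p(x,z)\,d\mu(x)$, its density satisfies
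$$
\int\frac{p(x,z)p(x',z)}{p(z)}\,d\lambda(z)\le L(x):=\Lambda\int\frac{p(x,z)}{p(z)}\,d\lambda(z),\qquad\int L\,d\mu\le\Lambda,\tag{8}
$$
where the $z$-integrals are over $\{p(z)>0\}$. For every function $t$,
$$
\int|x-x'|^2\,d\nu^{(2)}=2\int|x-\mathbb E[x\mid z]|^2\,d\nu\le2\int|x-t(z)|^2\,d\nu.\tag{9}
$$

**The case $D>3/\sqrt2$.** For each unordered pair of clusters $A,B$ in one group, let $\nu=\pi|_{A\times B}$ and let $\nu^\top$ be its transpose. In $\pi$, replace $\nu+\nu^\top$ by $\nu^{(2)}+(\nu^\top)^{(2)}$. That is, resample $a$ given $b$, and $b$ given $a$. The result $\zeta$ is again a symmetric coupling of $\mu$ with itself. By (8), its density has an envelope with $\int L\,d\mu\le m^2k$.

In the notation of (4), expanding the squares gives the identity
$$
|a-b|^2-\Big|\alpha-\frac\beta2-\frac{2v}3\Big|^2-\Big|\beta-\frac\alpha2+\frac{2v}3\Big|^2=\frac{|v|^2}9-\frac{|\alpha|^2+|\beta|^2}4.
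$$
The right side is at least $D^2/9-1/2>0$. The subtracted terms have the forms $|a-t(b)|^2$ and $|b-t'(a)|^2$. So (9) shows that the replacement lowers the cost by at least $(D^2/9-1/2)\,\pi(E)$. By (3) and (7),
$$
\Big(\frac{D^2}9-\frac12\Big)f_k\le W_k-W_{k'}+Ck^{-1/2}+C\sqrt{k/k'}.\tag{10}
$$

Put $J=\lfloor\log_2K\rfloor$, $\ell=\lceil2\log_2J\rceil$ and $k_t=2^{t\ell}$. Apply (10) to $(k_t,k_{t+1})$ for $1\le t\le\lfloor J/\ell\rfloor$. Each error term is at most $C/J$, and the differences of $W$ sum to at most $M$. Hence some $k_t\le K$ has $f_{k_t}\le C\ell/J$. This proves the upper bound in (b).

**The case of any $D>2$.** Put $\delta=D-2$ and $s=\lceil2/\delta^2\rceil$. For clusters $A,B$ in one group, let $g_A\le1$ be the density of the $a$-marginal of $\pi|_{A\times B}$ with respect to $\mu$. Let $\nu$ be the restriction of $\pi|_{A\times B}$ to $\{g_A(a)\ge1/k\}$. This omits mass at most $1/k$, which we leave unchanged in $\pi$. Under $\nu$, the conditional density of $b$ given $a$ is at most $k^2$.

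Given $a$, draw $b_1,\dots,b_s$ independently from this conditional law. The joint density of $(a,b_1,\dots,b_s)$ is at most $k^{2s}$. Replace $\nu+\nu^\top$ by the two measures obtained by resampling $a$ given $(b_1,\dots,b_s)$, and $b$ given $a$. Doing this for all pairs of clusters in a common group gives a symmetric coupling with $\int L\,d\mu\le m^2k^{2s}$.

To bound its cost, normalize $\nu$ and put
$$
\bar b=\frac1s\sum_ib_i,\qquad w=\mathbb E(b-a),\qquad V=\mathbb E\big|b-\mathbb E[b\mid a]\big|^2.
$$
Then $|w|\ge\delta$ and $V\le1$. Decomposing variances gives
$$
\mathbb E|a-\bar b+w|^2+V=\mathbb E|a-b|^2-|w|^2+V/s\ \le\ \mathbb E|a-b|^2-\delta^2/2.
$$
By (9), the cost falls by at least $\frac{\delta^2}2(\pi(E)-m^2/k)$. As before,
$$
\frac{\delta^2}2f_k\le W_k-W_{k'}+Ck^{-1/2}+C\sqrt{k^{2s}/k'}.
$$
Along $k_t=2^{(2s+1)^t}$, $t\ge0$, the error terms are summable, so $\sum_tf_{k_t}\le C$. At least $c\log\log K$ of the $k_t$ are at most $K$. This proves the upper bound in (d). ∎

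## D Proof of Lemma 4.1

Call $\{x_+(u_i),x_-(u_i)\}$ a *rung*. After an increasing affine change, the similarity (2) becomes
$$
S'=\mathbf 1[\text{same rung}]-\tau'\chi,\qquad\tau'=\tau(n-1)/n<1.
$$
A rung is *positive* if it contains exactly two sample points, an $X$-point on the $+$ side and a $Y$-point on the $-$ side. It is *negative* if the same holds with the sides reversed. Let $U_+$ and $U_-$ count these rungs.

We claim that $\sigma$ matches the two points of every positive rung, or the two points of every negative rung. Suppose not. Take a positive rung with points $x,y$ and a negative rung with points $x',y'$, neither pair being matched, where $x,x'$ are the $X$-points. Choose dual potentials with $\varphi+\psi\ge S'$ and equality on $\sigma$. Then
$$
\varphi(x)+\psi(y)+\varphi(x')+\psi(y')\ge2(1-\tau')>0.\tag{11}
$$
Let $z$ be the partner of $x$, and $z'$ the partner of $y'$. Both matches leave their rungs, so
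$$
\begin{aligned}
\varphi(x)+\psi(y')&\le S'(x,z)+S'(z',y')-S'(z',z)\\
&\le\tau'\big(\chi(z',z)-\chi(x,z)-\chi(z',y')\big)\le0.
\end{aligned}
$$
The last step holds because $x$ and $y'$ are in the same cluster. Likewise $\varphi(x')+\psi(y)\le0$, contradicting (11).

Thus $N_k\ge\min(U_+,U_-)$. Direct counting gives $\mathbb EU_\pm=Q$. Exchanging the two sides of one rung preserves the law of the sample, so the contributions of different rungs to $U_+-U_-$ are uncorrelated. Hence $\mathbb E(U_+-U_-)^2=2Q$, and
$$
\mathbb E\min(U_+,U_-)=Q-\tfrac12\mathbb E|U_+-U_-|\ge Q-\sqrt{Q/2}.\qquad∎
$$

## E Proof of Lemma 4.3

Spread mass $p$ uniformly over the $2nq$ directed edges of the gadget. This measure is symmetric, its marginals are at most $\mu$, and its density on the edges is $2n/(pq)$. Apply Lemma A.2 with $L=2n/(pq)$ on the gadget and $L=0$ elsewhere. By integrality of bipartite matchings, there is a partial matching $\mathcal M$ between the batches that uses only gadget edges and satisfies
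$$
\mathbb E|\mathcal M|\ge\kappa-\sqrt{2n\kappa/q}.
$$

Let $H_j$ count the matches of $\sigma$ with exactly $j$ ends in the gadget, so that $\mathbb E(H_2+H_1/2)=\kappa$. Let $Z$ count the index pairs for which $X_i=Y_j$ is an atom of the gadget, so that $\mathbb EZ=\kappa^2/(2n)$.

By orthogonality, a match with just one end in the gadget has similarity at most $0$. The $H_1+H_2$ matches touching the gadget therefore have total similarity at most
$$
\rho_2H_2+(\rho_*-\rho_2-\tau)N_k+Z.
$$
Rematch their endpoints by using $\mathcal M$ and pairing the rest arbitrarily. Every similarity is at least $-\tau$, so the new total is at least $\rho_1|\mathcal M|-\tau(H_1+H_2)$. Optimality of $\sigma$ and $\tau\le\rho_2$ give
$$
(\rho_*-\rho_2-\tau)N_k\ge\rho_1|\mathcal M|-(\rho_2+\tau)(H_2+H_1/2)-Z.
$$
Taking expectations proves the lemma. ∎

## F Proof of Lemma 4.4

It suffices to arrange $n\le2^x$. Taking orthogonal copies then brings $n$ into $[2^x,2^{x+1}]$ without changing $q$ or the levels.

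### F.1 Part (a)

Fix $0<\delta<1/4-\tau$ and an integer $i$ with $2/(i+2)<\xi$. Let $l$ be a large power of two, and put $Q=l^2=2^r$.

**The curve.** We use the Hermitian tower over $\mathbb F_Q$ (Shen, 1993),
$$
z_{j+1}^l+z_{j+1}=z_j^{l+1}\qquad(1\le j<i).
$$
Each step has degree $l$ and is totally ramified at infinity. The only pole of $z_j$ is the place at infinity, where it has order $l^{i-j}(l+1)^{j-1}\le2l^{i-1}$ for large $l$. Every finite rational place splits completely at each step, giving a set $\mathcal P$ of $l^{i+1}$ rational places.

A nonzero function has as many zeros as poles. So a nonzero function given by a polynomial of total degree at most $t$ in $z_1,\dots,z_i$ vanishes on at most a fraction $2t/l^2$ of $\mathcal P$.

Let $\mathcal L$ be the space of polynomials of total degree at most $t_0=\lfloor\delta l/4\rfloor$. Since $t_0<l$, its monomials are linearly independent in the function field. Thus $\dim\mathcal L\ge t_0^i/i!$, and evaluation on $\mathcal P$ is injective on $\mathcal L$.

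**The vectors.** Identify $\mathbb F_Q$ with $\mathbb F_2^r$. For $z\in\mathbb F_Q$, let $R(z)=ww^\top$, where $w=(1,z)\in\mathbb F_2^{r+1}$. For $f\in\mathcal L$, let $R_f$ be the matrix-valued word $P\mapsto R(f(P))$ on $\mathcal P$.

The first family is indexed by all sums of an even number of words $R_f$, and the second by all sums of an odd number. The top left entry distinguishes them. They are translates of each other, of common size $n\le2^{(r+1)^2l^{i+1}}$. Join $T$ to $T+R_f$ for every $f\in\mathcal L$. This graph is regular of degree $q=|\mathcal L|$.

To a word $T$, assign the unit vector $u_T$ with coordinates proportional to $(-1)^{y^\top T(P)y'}$, indexed by $P\in\mathcal P$ and $y,y'\in\mathbb F_2^{r+1}$. Averaging over $y$ and then $y'$ gives
$$
\langle u_T,u_{T'}\rangle=\frac1{|\mathcal P|}\sum_{P\in\mathcal P}2^{-\operatorname{rank}(T(P)+T'(P))}.\tag{12}
$$
This is nonnegative, equals $1/2$ on edges, and is at most $1/2$ between the two families.

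**Inner products within a family.** Let $T=\sum_tR_{f_t}\ne0$ have an even number of terms. Each $T(P)$ is symmetric, its first row equals its diagonal, and its top left entry is $0$. Such a matrix cannot have rank one. Indeed, a symmetric binary matrix of rank one is $ww^\top$ with $w\ne0$, and if its top left entry is $0$, then its first row vanishes while its diagonal is $w$.

It remains to show that $T(P)$ is rarely zero. The binary coordinates of $z$ and the powers $z^{2^a}$, $0\le a<r$, span the same $\mathbb F_Q$-space of functions. Hence the entries of $R(z)$ span the same space as $1$ and the functions $z^{2^a+2^b}$, with $a,b$ taken modulo $r$. Each of the latter is a Frobenius power of $z^{1+2^j}$ for some $0\le j\le r/2$. Since the number of terms is even,
$$
T(P)=0\iff h_j(P)=0\ \text{ for all }0\le j\le r/2,\qquad\text{where }h_j=\sum_tf_t^{1+2^j}.
$$
As $T\ne0$, some $h_j$ is a nonzero function. Its total degree is at most $(1+l)t_0\le\delta l^2/2$, so it vanishes on at most a fraction $\delta$ of $\mathcal P$. Everywhere else $T(P)$ has rank at least two. By (12), we may take $\rho_2=1/4+\delta$.

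Finally, let $l$ be the largest power of two with $l^{i+2}\le x$. For large $x$ we have $(r+1)^2\le l$, so $n\le2^x$. Also $\log_2q\ge c_{i,\delta}\,x^{i/(i+2)}\ge x^{1-\xi}$. ∎

### F.2 Part (b)

We use the following result of Garcia & Stichtenoth (1996). For $Q=l^2$ with $l$ a prime power, and every $i\ge1$, there is a function field over $\mathbb F_Q$ of genus at most $l^i$ with more than $\ell=(l-1)l^i$ rational places. By Riemann–Roch, for each $1\le d\le\ell$ there is then a linear code in $\mathbb F_Q^\ell$ with minimum distance at least $d$ and codimension at most $d-1+\ell/(l-1)$.

Since $4/9-(4/9)^{3/2}=4/27$, we can choose $\beta\in(1,3/2)$ with
$$
\rho_2:=(4/9)^\beta<4/9-\tau.
$$
Note that $\rho_2>8/27>\tau$. Choose $\vartheta\in(\beta-1,1/2)$ and a large fixed $Q$. Put $t=\lfloor Q^{-\vartheta}\ell\rfloor$, and take such a code $\mathcal A$ with $d=\lceil\beta t\rceil$.

Following Dumer et al. (2003), we average over cosets. The number of words of weight $t$ is $\binom\ell t(Q-1)^t\ge(Q^{1+\vartheta}/2)^t$. For large $\ell$, we have $\ell/(l-1)\le4Q^{\vartheta-1/2}t$. So some coset $\mathcal B$ contains exactly $q$ words of weight $t$, where
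$$
q\ge\Big(\tfrac12Q^{\,1+\vartheta-\beta-4Q^{\vartheta-1/2}}\Big)^t\ge2^t
$$
if $Q$ was chosen large enough. Since $0<t<d$, this coset differs from $\mathcal A$.

Join $a\in\mathcal A$ to $b\in\mathcal B$ when their Hamming distance is $t$. This graph is $q$-regular. The kernel $(4/9)^{\operatorname{dist}(y,y')/t}$ on $\mathbb F_Q^\ell$ is a tensor power of a positive semidefinite matrix with unit diagonal. It is therefore the Gram matrix of a family of unit vectors. Those indexed by $\mathcal A$ and $\mathcal B$ form a gadget with levels $\rho_2$, $\rho_1=4/9$ and $\rho_*=1$.

Take the largest admissible $\ell$ with $Q^\ell\le2^x$. Then $n\le2^x$. Consecutive admissible lengths have ratio $l$, so $t\ge cx$. ∎

## G Proof of the Lower Bounds in Theorems 3.1 and 3.2

All the examples have two clusters of equal mass, so (1) applies to them. It also gives the lower bound in part (a) of each theorem.

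**Theorem 3.1(b).** Use Lemma 4.1 with $n=k$ and $p_i=1/k$. Then $k/(4e^2)\le Q\le k$, so $f_k\ge1/(4e^2)-(2k)^{-1/2}$. Since $4e^2<30$, this is at least $1/30$ for large $k$.

**Theorem 3.1(c).** Use Lemma 4.4(a) with $\xi=1/2$ and $x=\log_2k+\frac12\sqrt{\log_2k}$. Then $k/n\to0$ and $n/(qk)\to0$. Since $\rho_*=\rho_1$, Lemma 4.3 with $p=1$ gives $f_k\to1$.

**Theorem 3.2(b).** Put $J=\lceil\log_2K\rceil$. In a single simplex, use $2^j$ rungs of mass $1/(J2^j)$ for each $1\le j\le J$.

If $240J\le k\le K$, take $j=\lceil\log_2(k/J)\rceil$. The rungs of this level have $1/2<kp_i\le1$, so
$$
Q\ge\frac{2^j}{16e^2}\ge\frac k{120J}\ge2.
$$
Lemma 4.1 gives $f_k\ge Q/(2k)\ge1/(240J)$. If $k<240J$, then (1) gives the same bound.

**Theorem 3.2(c) and (d).** By (1), we may assume that $K$ is large. In (c), we may also assume $\xi<1$. Take the gadgets of Lemma 4.4, from part (a) for (c) and from part (b) for (d).

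Lemma 4.3 gives $\mathbb EN_k\ge\gamma\kappa/2$ whenever $32n/(\gamma^2q)\le\kappa\le\gamma n/2$. For the gadget with parameter $x$, this condition holds if
$$
x-\omega(x)+C_0\le\log_2\kappa\le x-C_0,\tag{13}
$$
where $C_0$ depends only on $\gamma$. Fix $x_0$ such that the gadgets exist and $\omega(x)\ge4C_0$ for all $x\ge x_0$. Define
$$
x_1=\log_2K+C_0,\qquad x_{j+1}=x_j-\omega(x_j)+2C_0,
$$
and let $J$ be the first index with $x_{J+1}<x_0$. The intervals (13) for $x_1,\dots,x_J$ cover $[x_0,\log_2K]$. Each step decreases $x_j$ by at least $\omega(x_j)/2$. Hence $J=O_\xi((\log K)^\xi)$ for (c), and $J=O(\log\log K)$ for (d).

Place these $J$ gadgets in orthogonal subspaces and give each mass $1/J$. If $2^{x_0}J\le k\le K$, then $\kappa=k/J$ satisfies (13) for one of them, so $f_k\ge\gamma/(2J)$. For smaller $k$, (1) gives $f_k\ge\frac12(2^{x_0}J)^{-1/2}$. Thus $\min_{k\le K}f_k$ is at least a constant times $1/J$, which proves both bounds. ∎

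## H Proof of Proposition 3.3

The examples use polynomially many unit vectors, in $k$ or $K$ respectively. By the Johnson–Lindenstrauss lemma (1984), any $n$ unit vectors can be replaced by unit vectors in dimension $O(\delta^{-2}\log n)$ while changing each inner product by at most $\delta$. We check that a constant $\delta$ suffices.

In Appendix D, the sum of the four potentials is now at least $2(1-\tau-\delta)$ and at most $6\delta$. Since $\tau<1$, this is still a contradiction when $\delta<(1-\tau)/4$.

In Appendix E, the comparison of similarities changes by at most $2\delta(H_1+H_2)$, whose expectation is at most $4\delta\kappa$. With $\delta=\gamma/16$, the argument of Appendix G gives $\mathbb EN_k\ge\gamma\kappa/4$ in place of $\gamma\kappa/2$.

For the converse, let the dimension be $d$ and fix $\eta\in(0,1)$. Partition each cluster into at most $(3/\eta)^d$ cells of diameter at most $2\eta$. Matching within cells as far as possible gives
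$$
W_k\le4\eta^2+M\sqrt{m(3/\eta)^d/k}.
$$
Every pair in $E$ costs at least $(D-2)^2$, so (7) gives $(D-2)^2f_k\le W_k+Ck^{-1/2}$. When $d=o(\log k)$, let $k\to\infty$ and then $\eta\to0$. ∎
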